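\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Ls}{\operatorname{Ls}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\par\medskip\noindent #1.}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{coro}[thm]{Corollary}
\title{THE BANACH SPACES IN WHICH IOFFE'S SEMICONTINUITY THEOREM HOLDS WITHOUT TIGHTNESS.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent The strong-weak lower semicontinuity theorem of Olech and Ioffe, and Giner's underestimate for sequences of integral functionals, are known for functions with values in a reflexive space, and for tight sequences in other spaces. We determine all the separable Banach spaces $E$ in which tightness can be omitted. When the weak topology of $E$ is used on bounded sets, they are the weakly sequentially complete spaces in which a bounded martingale converges as soon as independent symmetrized copies of its terms tend weakly to zero. In particular, a space with the Radon-Nikod\'ym property qualifies if and only if it is weakly sequentially complete. When the weak topology is used through sequences, the criterion is strictly stronger. For a strongly weakly compactly generated (SWCG) space, it holds if and only if every weakly compact subset of $L_1([0,1],E)$ is tight, and if and only if $L_1([0,1],E)$ is SWCG. This identifies all the spaces for which a question of Schl\"uchtermann and Wheeler has a positive answer. The main tool is valid in every Banach space: a weakly convergent sequence of Bochner integrable functions, evaluated at almost any point and sampled at suitable independent random indices, is still weakly convergent.
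\end{abstract}

\section{Introduction}
Many existence proofs in optimal control rest on a theorem of C. Olech \cite{Ol} and A. D. Ioffe \cite{Io}. Let $f(\omega,\theta,e)$ be lower semicontinuous in $(\theta,e)$ and convex in $e$. Then the functional $I_f(\theta,x)=\int f(\omega,\theta(\omega),x(\omega))\,d\mu$ is lower semicontinuous along every sequence such that $(\theta_n)_n$ converges in measure, $(x_n)_n$ converges weakly in $L_1$, and the negative parts $f^-(\theta_n,x_n)$ are uniformly integrable. In its original form the theorem concerns finite dimensional spaces. E. J. Balder \cite{Ba1}, \cite{Ba2} treated functions $x$ with values in a reflexive space. He also introduced Nagumo tightness, a condition which keeps the values $x_n(\omega)$, in the mean, inside weakly compact sets. For tight sequences the theorem holds in every separable Banach space $E$, see \cite{CRV} Theorem 8.1.6.

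E. Giner \cite{Gi} derived such results from a single inequality for sequences of nonconvex integrands. Let $f$ be the weak sequential lower epi-limit of $(f_n)_n$. Suppose that $(x_n)_n$ is Nagumo tight and converges to $x$ in the Biting sense, and that $(f_n^-(x_n))_n$ is bounded in $L_1$. Then (\cite{Gi} Theorem 6.3)
\begin{equation}\label{under}
\liminf_n I_{f_n}(x_n)\geq I_{f^{**}}(x)-\delta^+((-f_n(x_n))_n),
\end{equation}
where $\delta^+$ measures the lack of equi-integrability. Tightness is automatic when $E$ is reflexive. In other spaces it is an additional hypothesis, which weak convergence does not provide in general. The purpose of this article is to decide in which spaces these theorems are true without it.

The question has two versions, because the weak topology of $E$ can enter the statements through convergent sequences or through its restrictions to bounded sets. We call them the sequential version and the bounded version. They coincide when $E^*$ is separable. We answer both.

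Section 2 contains notation and the notion of an averaging sequence: a sequence of finitely valued random vectors whose independent symmetrized copies tend weakly to zero in $L_1$. Section 3 gives the main tool, Theorem \ref{sampling}. If $x_n\rightharpoonup x$ in $L_1(\Omega,E)$, there are independent random indices $N_j\geq j$ such that, for almost every fixed $\omega$, the random vectors $x_{N_j}(\omega)$ converge weakly in $L_1$ to the constant $x(\omega)$. The pointwise descriptions of weak compactness due to M. Talagrand \cite{Ta2}, A. \"Ulger \cite{Ul}, and J. Diestel, W. Ruess and W. Schachermayer \cite{DRS} replace the $x_n(\omega)$ by convex combinations. Theorem \ref{sampling} keeps the values $x_n(\omega)$ themselves, as a nonconvex integrand requires.

In Section 4 we prove, in both versions, that three statements are equivalent: the inequality (\ref{under}) without tightness, Ioffe's theorem without tightness, and the inclusion of $x(\omega)$ in the closed convex hull of the weak cluster points of $(x_n(\omega))_n$. The last one is classical in finite dimension and for values in a weakly compact set \cite{Ar}, \cite{KM}. They hold if and only if the values of every bounded averaging sequence cluster weakly in $E$ (Theorem \ref{main}).

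Section 5 translates the criterion for the bounded version into weak sequential completeness together with a martingale convergence property (Theorem \ref{mart}). It follows that this version of Ioffe's theorem holds in every separable weakly sequentially complete space with the Radon-Nikod\'ym property. Weakly convergent sequences need not be tight in such spaces, by examples of J. Batt and W. Hiermeyer \cite{BH} and J. Rodr\'iguez \cite{Ro2}.

Section 6 concerns the sequential version. Giner's proof of (\ref{under}) uses the Mackey topology of the dual of $L_1(\Omega,E)$. A Banach space is SWCG when the Mackey topology is metrizable on its dual ball, and G. Schl\"uchtermann and R. F. Wheeler \cite{SW} asked in 1988 whether this property passes from $E$ to $L_1([0,1],E)$. Rodr\'iguez \cite{Ro1} showed that it does if all the weakly compact subsets of $L_1([0,1],E)$ are tight. Ma Yicen \cite{Ma} recently showed that it does not for a particular Schur space of Talagrand \cite{Ta1}. Theorem \ref{mackey} decides the question for every space: Rodr\'iguez's sufficient condition is also necessary. For separable SWCG spaces it is moreover equivalent to the sequential version of Ioffe's theorem.

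The last section shows that both versions hold in all separable subspaces of $L$-embedded spaces, for instance in separable preduals of von Neumann algebras. It also shows that the two versions are not equivalent, and that both can fail in a separable Schur space.

\section{Preliminaries}
Banach spaces are real, and separability is assumed only where it is stated. The unit ball of $E$ is $B_E$, its weak topology is $\sigma$, and $\rightharpoonup$ denotes weak convergence. The indicator $\iota_D$ is $0$ on $D$ and $+\infty$ elsewhere. By \emph{weights} we mean a finitely supported family of non negative numbers with sum $1$. By Mazur's theorem, a sequence $(y_n)_n$ in a Banach space is weakly null if and only if
\begin{equation}\label{mazur}
0\in\overline{\rm co}\,\{y_n:n\in J\}\quad\mbox{for every infinite }J\subset\N .
\end{equation}

Measure spaces $(\Omega,\mathbb{T},\mu)$ are complete and $\sigma$-finite. Random variables are realized on $[0,1]$ with the Lebesgue measure $\Pb$, the expectation is $\Ex$, and $L_1(E)=L_1([0,1],E)$. The symbols $\eps_j$ denote independent symmetric signs, independent of all the other variables. When $\mu$ is finite, weakly compact subsets of $L_1(\Omega,E)$ are uniformly integrable (\cite{DU} IV.2 Theorem 4).

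\begin{Def}\rm Let $(D_n)_n$ be a sequence of subsets of $E$. The set $\Ls^sD_n$ consists of the weak limits of the sequences $e_k\in D_{n_k}$, $n_1<n_2<\cdots$. The set $\Ls^bD_n$ consists of the points $e$ such that, for some $R>0$, every weak neighbourhood of $e$ meets $D_n\cap RB_E$ for infinitely many $n$. For functions $f_n:E\to\overline\R$, the sequential and the bounded weak lower epi-limits are
$$f^s(e)=\inf_{e_n\rightharpoonup e}\ \liminf_n f_n(e_n),\qquad f^b(e)=\inf_{R>0}\ \sup_{V}\ \liminf_n\ \inf_{V\cap RB_E}f_n,$$
where $V$ runs over the weak neighbourhoods of $e$.
\end{Def}
Thus $f^s$ is the function $seq\;\sigma\mbox{-}li_ef_n$ of \cite{Gi}. One has $f^b\leq f^s$, with equality if $E^*$ is separable, since the balls are then weakly metrizable. The letter $\kappa$ stands for $s$ or $b$. For every continuous affine function $\ell$, the definitions give
\begin{equation}\label{affine}
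f_n\leq\ell\mbox{ on }D_n\mbox{ for all }n\quad\Longrightarrow\quad f^\kappa\leq\ell\mbox{ on }\Ls^\kappa D_n .
\end{equation}
The biconjugate $f^{**}$ is the supremum of the continuous affine minorants of $f$.

We use the following notation of \cite{Gi}, for $E$ separable. An integrand $f:\Omega\times E\to\overline\R$ is measurable if it is $\mathbb{T}\otimes\mathcal{B}(E)$-measurable. We put $f_\omega=f(\omega,\cdot)$, and epi-limits and biconjugates are taken for each $\omega$ separately. The function $\omega\mapsto f(\omega,x(\omega))$ is written $f(x)$, and
$$I_f(x)=\int^*_\Omega f(x)\,d\mu=\inf\Big\{\int_\Omega u\,d\mu:\ u\in L_1(\Omega,\R),\ u\geq f(x)\ \mbox{a.e.}\Big\}.$$
For measurable $\overline\R$-valued functions $u_n$,
$$\delta^+((u_n)_n)=\sup_{(S_k)}\ \limsup_k\ \sup_{n\geq k}\int^*_{S_k}u_n\,d\mu,$$
the supremum being over the decreasing sequences of measurable sets with negligible intersection. This index does not increase on passing to a subsequence, and it vanishes if $(u_n^+)_n$ is relatively weakly compact in $L_1$. A sequence $(x_n)_n$ converges to $x$ in the \emph{Biting sense} if $x_n\rightharpoonup x$ in $L_1(\Omega_p,E)$ for each set of an increasing sequence $(\Omega_p)_p$ which covers almost all of $\Omega$. By the Biting Lemma, a bounded sequence in $L_1(\Omega,\R)$ has a subsequence converging in this sense to an integrable function (see \cite{Gi} Section 3).

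The next two lemmas are essentially known. For the second one, see \cite{BH} Proposition 4.1 and \cite{Bo} Proposition 10.

\begin{lem}\label{umazur} Let $y_n\rightharpoonup0$ in a Banach space $Y$, let $I_j\subset\N$ be nonempty finite sets with $\min I_j\to\infty$, and let $\eta>0$. There are weights $(a_j)$ such that $\Vert\sum_ja_jy_{n_j}\Vert\leq\eta$ for all choices of $n_j\in I_j$.
\end{lem}
\pf{Proof of Lemma \ref{umazur}} The functions $h_j(g)=\max_{n\in I_j}|g(y_n)|$ are continuous and uniformly bounded on the weak star compact set $B_{Y^*}$, and they tend pointwise to $0$. Hence they are weakly null in $C(B_{Y^*})$. Choose weights with $\Vert\sum a_jh_j\Vert_\infty\leq\eta$. $\;\Box$

\begin{lem}\label{signs} $(a)$ If $(y_j)_j$ is weakly Cauchy in a Banach space $Y$, then $\eps_jy_j\rightharpoonup0$ in $L_1(Y)$.\\
$(b)$ If $E$ is weakly sequentially complete and $H\subset L_1(E)$ is relatively weakly compact, then $\{\int_Ah\,d\Pb:\ h\in H,\ A\mbox{ measurable}\}$ is relatively weakly compact in $E$.
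\end{lem}
\pf{Proof of Lemma \ref{signs}} $(a)$ We may suppose $Y$ separable. A functional on $L_1(Y)$ is given by a bounded weak star measurable function $g$ with values in $Y^*$. The functions $\langle g,y_j\rangle$ converge pointwise and boundedly, hence in $L_1$, while $\eps_j\to0$ weak star in $L_\infty$. So $\Ex\,\eps_j\langle g,y_j\rangle\to0$.

$(b)$ Otherwise some sequence $v_j=\int_{A_j}h_j\,d\Pb$, $h_j\in H$, has no weakly Cauchy subsequence. By Rosenthal's $\ell_1$ theorem we may suppose that $\Vert\sum c_jv_j\Vert\geq\gamma\sum|c_j|$ with $\gamma>0$, and also that $(h_j)_j$ converges weakly. Deleting terms from a sum with random signs does not increase its mean norm. Therefore, for all weights,
$$\gamma\leq\Ex\Big\Vert\sum a_j\eps_jv_j\Big\Vert\leq\Ex\Big\Vert\sum a_j\eps_j1_{A_j}h_j\Big\Vert_1\leq\Ex\Big\Vert\sum a_j\eps_jh_j\Big\Vert_1 .$$
This contradicts $(a)$ with $Y=L_1(E)$. $\;\Box$

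\medskip
A random vector $\xi$ is \emph{simple} if it takes finitely many values. The set of the values taken with positive probability is $\val(\xi)$. Given a sequence $(\xi_j)_j$, we write $(\tilde\xi_j)_j$ for an independent sequence with $\law(\tilde\xi_j)=\law(\xi_j)$.

\begin{Def}\rm A sequence $(\xi_j)_j$ of simple random vectors in $E$ is \emph{averaging} if $\eps_j\tilde\xi_j\rightharpoonup0$ in $L_1(E)$. By (\ref{mazur}) this means that, for every infinite $J\subset\N$,
$$\inf\Big\{\Ex\Big\Vert\sum_{j\in J}a_j\eps_j\tilde\xi_j\Big\Vert:\ (a_j)_{j\in J}\mbox{ weights}\Big\}=0 .$$
The sequence is \emph{bounded} if the sets $\val(\xi_j)$ lie in one ball.
\end{Def}

\begin{lem}\label{stab} Let $\xi_j$ and $\zeta_j$ be simple random vectors in $E$.\\
$(a)$ If $(\xi_j)_j$ is independent and weakly convergent in $L_1(E)$, it is averaging.\\
$(b)$ If $(\xi_j)_j$ is averaging and $\beta\law(\zeta_j)\leq\law(\xi_j)$ for a constant $\beta>0$, then $(\zeta_j)_j$ is averaging.\\
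$(c)$ If $(\xi_j)_j$ is averaging, $I_1<I_2<\cdots$ are successive finite sets, and $\law(\zeta_k)$ is a convex combination of the laws of the $\xi_j$, $j\in I_k$, then $(\zeta_k)_k$ is averaging.
\end{lem}
\pf{Proof of Lemma \ref{stab}} $(a)$ is Lemma \ref{signs} $(a)$ with $Y=L_1(E)$.

$(b)$ Since $\frac12(\Vert v+e\Vert+\Vert v-e\Vert)\geq\Vert v\Vert$ for all $v,e\in E$, we have for every real $a$
$$\Ex\Vert v+a\eps_j\xi_j\Vert\geq\beta\,\Ex\Vert v+a\eps_j\zeta_j\Vert+(1-\beta)\Vert v\Vert\geq\Ex\Vert v+\beta a\eps_j\zeta_j\Vert .$$
Replacing the terms one at a time, we get $\beta\,\Ex\Vert\sum a_j\eps_j\tilde\zeta_j\Vert\leq\Ex\Vert\sum a_j\eps_j\tilde\xi_j\Vert$.

$(c)$ The number $\Ex\Vert\sum a_k\eps_k\tilde\zeta_k\Vert$ is a convex combination of the numbers $\Ex\Vert\sum a_k\eps_{j_k}\tilde\xi_{j_k}\Vert$ with $j_k\in I_k$. Apply Lemma \ref{umazur} in $L_1(E)$ to the sets $I_k$, $k\in J$. $\;\Box$

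\section{Weak convergence and independent sampling.}
In this section $\mu$ is finite and $E$ is an arbitrary Banach space. A representative is fixed for each function.

\begin{thm}\label{sampling} Let $x_n\rightharpoonup x$ in $L_1(\Omega,E)$. There are independent random integers $N_j\geq j$, each with finitely many values, such that for almost every $\omega\in\Omega$ the random vectors $x_{N_j}(\omega)$ converge weakly in $L_1(E)$ to the constant $x(\omega)$.
\end{thm}
\pf{Proof of Theorem \ref{sampling}} One has to verify (\ref{mazur}) for uncountably many sets $J$ outside a single negligible set. We encode weak convergence by a countable family of scalar functions indexed by a tree without infinite branches. Trees of this kind are a standard device of Ramsey theory.

A \emph{word} is a finite, possibly empty, strictly increasing sequence $w=(k_1,\dots,k_q)$ of positive integers. Its letter of rank $i$ is $k_i$. If $k$ exceeds the letters of $w$, then $wk=(k_1,\dots,k_q,k)$. We fix a free ultrafilter $\mathcal U$ on $\N$.

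\begin{lem}\label{tree} Let $x_n\rightharpoonup0$ in $L_1(\Omega,E)$ and $\eta>0$. There are a set $\mathcal W$ of words, which contains the empty word and some of whose elements are called terminal, and non negative functions $\phi_w$, $w\in\mathcal W$, such that $\int\phi_w\,d\mu\leq\eta$ and:\\
$(W_1)$ If $w\in\mathcal W$ is not terminal, all the words $wk$ belong to $\mathcal W$, and $\phi_w$ is the weak limit in $L_1(\Omega,\R)$ of $(\phi_{wk})_k$ along $\mathcal U$.\\
$(W_2)$ Every infinite strictly increasing sequence of positive integers begins with a terminal word, whose proper initial segments are non terminal words of $\mathcal W$.\\
$(W_3)$ Whether a word of $\mathcal W$ is terminal depends only on its length and on its letters of odd rank. A terminal word has the form $w=(k_1,\dots,k_{2r+1})$, and
$$\phi_w(\omega)=\Big\Vert\sum_{i=1}^ra_ix_{k_{2i}}(\omega)\Big\Vert,$$
with weights $(a_i)$ which depend only on the letters of odd rank.
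\end{lem}
\pf{Proof of Lemma \ref{tree}} Call a word $(m_1,\dots,m_{r+1})$, $r\geq1$, \emph{good} if there are weights $(a_1,\dots,a_r)$ such that $\Vert\sum a_ix_{n_i}\Vert_1\leq\eta$ whenever $m_i\leq n_i\leq m_{i+1}$. Fix such weights for each good word. By Lemma \ref{umazur}, every infinite strictly increasing sequence begins with a good word. Call a word \emph{complete} if its length is odd and its letters of odd rank form a good word. Let $\mathcal W$ be the set of the words with no complete proper initial segment, and let the terminal words be the complete words of $\mathcal W$. Then $(W_2)$ holds. For terminal $w$, define $\phi_w$ by the formula in $(W_3)$.

The convex hull of $(x_n)_n$ is uniformly integrable. By the Dunford-Pettis theorem, the weak closure $\Phi$ of the functions just defined is weakly compact. Its elements are non negative and have integral at most $\eta$. Since $\mathcal W$ has no infinite branch, the formula in $(W_1)$ defines $\phi_w\in\Phi$ for the remaining words by well-founded recursion. $\;\Box$

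\pf{End of the proof of Theorem \ref{sampling}} We may suppose $x=0$. For $l\geq1$ let $\mathcal W^l$ and $\phi^l_w$ be given by Lemma \ref{tree} with $\eta=2^{-l}$. Enumerate the pairs $(l,w)$ with $w\in\mathcal W^l$ non terminal. For the first $j$ pairs, the $j$-tuple $(\phi^l_w)$ is the weak limit along $\mathcal U$ of the $j$-tuples $(\phi^l_{wk})$. Mazur's theorem gives weights $\lambda_j$, carried by integers larger than $j$ and than the letters of these words, such that
$$\Big\Vert\sum_k\lambda_j(k)\phi^l_{wk}-\phi^l_w\Big\Vert_1\leq2^{-j}$$
for these $j$ pairs. Let the $N_j$ be independent with laws $\lambda_j$. The errors are summable, and so are the integrals of the $\phi^l_\emptyset$. Hence for almost every $\omega$ we have $\phi^l_\emptyset(\omega)\to0$ and
\begin{equation}\label{ae}
\lim_j\Ex\,\phi^l_{wN_j}(\omega)=\phi^l_w(\omega)\quad\mbox{for every pair }(l,w).
\end{equation}

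Fix such a point $\omega$, an infinite set $J$ and $\eta>0$, and choose $l$ with $\phi^l_\emptyset(\omega)<\eta$. Starting from the empty word, we lengthen a random word
$$\mathbf w=(m_1,N_{j_1},m_2,N_{j_2},\dots)$$
one letter at a time. We keep the following properties: the $m_i$ and the $j_i$ are not random, $j_1<j_2<\cdots$ belong to $J$, the finitely many values of $\mathbf w$ belong to $\mathcal W^l$, and $\Ex\,\phi^l_{\mathbf w}(\omega)<\eta$.

By $(W_3)$, either all the values of $\mathbf w$ are terminal or none is. Suppose that none is. For large $j\in J$, the variable $N_j$ is independent of $\mathbf w$ and exceeds its letters, and (\ref{ae}) gives $\Ex\,\phi^l_{\mathbf wN_j}(\omega)<\eta$. If the next letter has even rank, we append $N_j$. If it has odd rank, we append a value $m$ of $N_j$ such that $\Ex\,\phi^l_{\mathbf wm}(\omega)<\eta$; there is one, by independence.

By $(W_2)$ the construction stops. At that moment $(W_3)$ provides weights, which are not random, such that
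$$\Ex\Big\Vert\sum_ia_ix_{N_{j_i}}(\omega)\Big\Vert=\Ex\,\phi^l_{\mathbf w}(\omega)<\eta .$$
Thus $(x_{N_j}(\omega))_j$ satisfies (\ref{mazur}) in $L_1(E)$. $\;\Box$

\section{Convergence results and strong-weak lower semicontinuity.}
For $\kappa\in\{s,b\}$, consider the following property of the space $E$:

\medskip\noindent
$(A_\kappa)$ {\it Every bounded averaging sequence $(\xi_j)_j$ in $E$ satisfies $\Ls^\kappa\val(\xi_j)\neq\emptyset$.}

\medskip\noindent
Clearly $(A_s)$ implies $(A_b)$. Let $\Theta$ be a separable metric space. A function on $\Theta\times E$ is called $s$-lower semicontinuous if it is sequentially lower semicontinuous on $\Theta\times(E,\sigma)$. It is called $b$-lower semicontinuous if it is lower semicontinuous on $\Theta\times(RB_E,\sigma)$ for every $R>0$.

\begin{thm}\label{main} Let $E$ be a separable Banach space and $\kappa\in\{s,b\}$. The following assertions, in which $\Omega$ and $\Theta$ are arbitrary, are equivalent.\\
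$(a)$ $E$ has the property $(A_\kappa)$.\\
$(b)$ Let $(f_n)_n$ be measurable integrands and $f=f^\kappa$. If $(x_n)_n$ converges to $x$ in the Biting sense and $(f_n^-(x_n))_n$ is eventually bounded in $L_1(\Omega,\R)$, then
$$\liminf_nI_{f_n}(x_n)\geq I_{f^{**}}(x)-\delta^+((-f_n(x_n))_n).$$
$(c)$ Let $g:\Omega\times\Theta\times E\to(-\infty,+\infty]$ be measurable, each $g_\omega$ being $\kappa$-lower semicontinuous and convex in its last variable. If $(\theta_n)_n$ converges to $\theta$ in measure on the sets of finite measure, $(x_n)_n$ converges to $x$ in the Biting sense, and $(g^-(\theta_n,x_n))_n$ is relatively weakly compact in $L_1(\Omega,\R)$, then
$$\liminf_nI_g(\theta_n,x_n)\geq I_g(\theta,x).$$
$(d)$ If $(x_n)_n$ converges to $x$ in the Biting sense, then $x(\omega)\in\overline{\rm co}\,\Ls^\kappa\{x_n(\omega)\}$ almost everywhere.\\
If these assertions fail, then $(c)$ fails with $\Omega=[0,1]$, $\Theta=\R$, a non negative $g$ independent of $\omega$, a uniformly convergent sequence $(\theta_n)_n$ and a uniformly bounded weakly null sequence $(x_n)_n$.
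\end{thm}
\pf{Proof of Theorem \ref{main}} The following lemma is the form of $(b)$ at a single point $\omega$.

\begin{lem}\label{point} Suppose that $E$ has $(A_\kappa)$. Let $f_n:E\to\overline\R$ and $e_n\in E$, with $t_n=f_n(e_n)$ finite. Let $N_j\geq j$ be independent finitely valued random integers such that $(e_{N_j},t_{N_j})$ converges weakly in $L_1(E\times\R)$ to a constant $(e,t)$. Then $(f^\kappa)^{**}(e)\leq t$.
\end{lem}
\pf{Proof of Lemma \ref{point}} Otherwise there is a continuous affine function $\ell\leq f^\kappa$ with $\ell(e)-t=3\gamma>0$. The variables $Z_j=\ell(e_{N_j})-t_{N_j}$ are uniformly integrable and $\Ex Z_j\to3\gamma$. So $\Ex(Z_j1_{\{Z_j\geq\gamma\}})\geq\gamma$ for large $j$, and there is $\beta>0$ with $\Pb(Z_j\geq\gamma)\geq2\beta$ for these $j$. Choose $R$ such that $\Pb(\Vert e_{N_j}\Vert>R)\leq\beta$ for all $j$, and put
$$S=\{n:\ \Vert e_n\Vert\leq R,\ f_n(e_n)\leq\ell(e_n)-\gamma\}.$$
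Then $\Pb(N_j\in S)\geq\beta$ for large $j$. For these $j$, let $\zeta_j$ have the law of $e_{N_j}$ conditioned on $\{N_j\in S\}$. By Lemma \ref{stab} $(a)$ and $(b)$, $(\zeta_j)_j$ is a bounded averaging sequence. So there is a point $e'\in\Ls^\kappa\val(\zeta_j)$.

Let $D_n=\{e_n\}$ for $n\in S$ and $D_n=\emptyset$ otherwise. Since $\val(\zeta_j)\subset\bigcup_{n\geq j}D_n$, we have $e'\in\Ls^\kappa D_n$. Now (\ref{affine}) gives $f^\kappa(e')\leq\ell(e')-\gamma$, which contradicts $\ell\leq f^\kappa$. $\;\Box$

\pf{End of the proof of Theorem \ref{main}} $(a)\Rightarrow(b)$. Put $u_n=f_n(x_n)$ and $r=\liminf_nI_{f_n}(x_n)$. We have $r>-\infty$, and we may suppose $r<+\infty$. Passing to a subsequence does not decrease $f^\kappa$ and does not increase $\delta^+$. So we may suppose that $\int u_n\,d\mu\to r$, that $(u_n)_n$ is bounded in $L_1(\Omega,\R)$, and that it converges in the Biting sense to an integrable function $u$. Choose increasing sets $\Omega_p$ of finite measure, covering almost all of $\Omega$, such that $(x_n,u_n)\rightharpoonup(x,u)$ in each $L_1(\Omega_p,E\times\R)$.

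Apply Theorem \ref{sampling} on $\Omega_p$ to this sequence, and then Lemma \ref{point} at almost every $\omega\in\Omega_p$. We obtain $f^{**}(x)\leq u$ almost everywhere, hence $I_{f^{**}}(x)\leq\int u\,d\mu$. No measurability of $f^{**}$ is needed. Finally,
$$\int_{\Omega_p}u\,d\mu=\lim_n\Big(\int_\Omega u_n\,d\mu+\int_{\Omega_p^c}(-u_n)\,d\mu\Big)\leq r+\sup_{n\geq p}\int_{\Omega_p^c}(-u_n)\,d\mu .$$
Letting $p\to\infty$ gives $\int u\,d\mu\leq r+\delta^+((-u_n)_n)$.

$(b)\Rightarrow(c)$. Pass to a subsequence along which the lower limit is a limit and $\theta_n\to\theta$ almost everywhere. Put $f_n(\omega,e)=g(\omega,\theta_n(\omega),e)$. By $\kappa$-lower semicontinuity, $f^\kappa_\omega\geq g_\omega(\theta(\omega),\cdot)$ for almost every $\omega$. The right side is convex, norm lower semicontinuous and never $-\infty$, so it equals its biconjugate. Hence $(f^\kappa)^{**}(x)\geq g(\theta,x)$. The term $\delta^+$ vanishes, and $(b)$ gives $(c)$.

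$(b)\Rightarrow(d)$. Take $f_n(\omega,\cdot)=\iota_{\{x_n(\omega)\}}$. Then $f_n(x_n)=0$, and $(f^\kappa_\omega)^{**}$ is the indicator of $\overline{\rm co}\,\Ls^\kappa\{x_n(\omega)\}$. By $(b)$ it is finite at $x(\omega)$ for almost every $\omega$.

Suppose now that $(a)$ fails for a bounded averaging sequence $(\xi_j)_j$. The functions $x_j=\eps_j\tilde\xi_j$ on $[0,1]$ are uniformly bounded and weakly null. The finite sets $D_j=\val(x_j)=\val(\xi_j)\cup-\val(\xi_j)$ satisfy $\Ls^\kappa D_j=\emptyset$. So $(d)$ fails. Choose distinct numbers $c(j,e)\in(2^{-j-1},2^{-j})$, $e\in D_j$, and put
$$\Gamma=\{(c(j,e),e):\ j\geq1,\ e\in D_j\}.$$
An accumulation point of $\Gamma$ in $\R\times(E,\sigma)$ has the form $(0,e)$ with $e\in\Ls^bD_j$. A limit of a sequence of distinct points of $\Gamma$ has this form with $e\in\Ls^sD_j$. Hence $\Gamma$ is closed if $\kappa=b$, and sequentially closed if $\kappa=s$. Define $g=0$ on $\Gamma$, $g=1$ on $\{0\}\times E$, and $g=+\infty$ elsewhere. This function is $\kappa$-lower semicontinuous, and each $g(\theta,\cdot)$ is constant or is the indicator of a point. The functions $\theta_j=c(j,x_j)$ tend uniformly to $0$, while $I_g(\theta_j,x_j)=0<1=I_g(0,0)$. So $(c)$ fails in the stated way. $\;\Box$

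\begin{rem}\rm The proof of $(b)\Rightarrow(c)$ uses only the $\kappa$-lower semicontinuity of $g_\omega$ at the points of $\{\theta(\omega)\}\times E$, and the equality of $g_\omega(\theta(\omega),\cdot)$ with its biconjugate at $x(\omega)$. So the sufficient condition for semicontinuity at a given point in \cite{Gi} Corollary 7.6 extends from reflexive spaces to the separable spaces with $(A_s)$.
\end{rem}

\section{A property of Radon-Nikod\'ym type.}
Martingales are understood to consist of simple random vectors. A space has the Radon-Nikod\'ym property when all its bounded martingales converge almost surely (\cite{DU} Chapter V). We need a weaker property:

\medskip\noindent
$(R)$ {\it Every bounded martingale in $E$ which is an averaging sequence converges almost surely.}

\begin{thm}\label{mart} A separable Banach space has $(A_b)$ if and only if it is weakly sequentially complete and has $(R)$.
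\end{thm}

\begin{coro}\label{rnp} Let $E$ be a separable Banach space.\\
$(a)$ If $E$ has the Radon-Nikod\'ym property, for instance if $E$ is a dual space, the assertions of Theorem \ref{main} hold with $\kappa=b$ if and only if $E$ is weakly sequentially complete.\\
$(b)$ If $E$ does not contain $\ell_1$, they hold, for either value of $\kappa$, if and only if $E$ is reflexive.
\end{coro}
\pf{Proof of Corollary \ref{rnp}} $(a)$ is immediate. For $(b)$, a reflexive space has $(A_s)$, and a weakly sequentially complete space which does not contain $\ell_1$ is reflexive by Rosenthal's theorem. $\;\Box$

\pf{Proof of Theorem \ref{mart}} We first extract a martingale from an averaging sequence.

\begin{lem}\label{extract} Let $E$ be weakly sequentially complete and let $(\xi_j)_j$ be an averaging sequence with values in $B_E$. Let $\pi_1,\pi_2,\dots$ be finite partitions of $B_E$, each refining the preceding one. Along a subsequence of $(\xi_j)_j$, the limits
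$$p(A)=\lim_j\Pb(\xi_j\in A),\qquad m(A)=\sigma\mbox{-}\lim_j\Ex(\xi_j1_A(\xi_j))$$
exist for all $A\in\bigcup_k\pi_k$. There are random sets $A_1\supset A_2\supset\cdots$, with $A_k\in\pi_k$ and $\Pb(A_k=A)=p(A)$ for $A\in\pi_k$, and $M_k=m(A_k)/p(A_k)$ is a bounded averaging martingale.
\end{lem}
\pf{Proof of Lemma \ref{extract}} The vector $\Ex(\xi_j1_A(\xi_j))$ is twice the integral of $\eps_j\tilde\xi_j$ over $\{\eps_j=1,\ \tilde\xi_j\in A\}$. So Lemma \ref{signs} $(b)$ and a diagonal argument give the subsequence. The functions $p$ and $m$ are additive under refinement, and $\Vert m(A)\Vert\leq p(A)$. Hence the random sets exist, and $(M_k)_k$ is a martingale with values in $B_E$.

By Mazur's theorem we can choose simple random vectors $\zeta_k$, whose laws are convex combinations of the laws of the $\xi_j$ over successive finite sets, such that
$$\sum_{A\in\pi_k}\big(|p_k(A)-p(A)|+\Vert m_k(A)-m(A)\Vert\big)\leq2^{-k},$$
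where $p_k(A)=\Pb(\zeta_k\in A)$ and $m_k(A)=\Ex(\zeta_k1_A(\zeta_k))$. By Lemma \ref{stab} $(c)$, $(\zeta_k)_k$ is averaging. For $v\in B_E$ and $|a|\leq1$,
$$\Ex\Vert v+a\zeta_k\Vert\geq\sum_{A\in\pi_k}\Vert p_k(A)v+am_k(A)\Vert\geq\Ex\Vert v+aM_k\Vert-2^{-k}.$$
We replace the terms one at a time. For weights carried by the integers $k>k_0$, this yields
$$\Ex\Big\Vert\sum a_k\eps_k\tilde M_k\Big\Vert\leq\Ex\Big\Vert\sum a_k\eps_k\tilde\zeta_k\Big\Vert+2^{-k_0}.$$
Thus $(M_k)_k$ is averaging. $\;\Box$

\pf{End of the proof of Theorem \ref{mart}} \emph{Sufficiency.} Suppose that $(\xi_j)_j$ is averaging, takes its values in $B_E$, and satisfies $\Ls^b\val(\xi_j)=\emptyset$. Each point of $E$ has a basic weak open neighbourhood which meets only finitely many of the sets $\val(\xi_j)$. As $E$ is separable, a countable family $\mathcal V$ of these neighbourhoods covers $E$. Let $g_1,g_2,\dots$ be the functionals which occur in their definitions. Choose refining finite partitions $\pi_k$ of $B_E$ such that $g_1,\dots,g_k$ oscillate by at most $1/k$ on each set of $\pi_k$. By $(R)$, the martingale of Lemma \ref{extract} converges almost surely.

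Fix an outcome for which all the $p(A_k)$ are positive and $M_k$ converges to a point $e$. Choose $V\in\mathcal V$ containing $e$. The number $g_i(M_k)$ lies in the closed convex hull of $g_i(A_k)$. So $|g_i(y-M_k)|\leq1/k$ for $y\in A_k$ and $i\leq k$, and therefore $A_k\subset V$ for large $k$. Since $p(A_k)>0$, the set $V$ meets infinitely many of the $\val(\xi_j)$, a contradiction.

\emph{Necessity.} Assume $(A_b)$. By Lemma \ref{signs} $(a)$, a weakly Cauchy sequence of constant vectors is averaging. So it has a weak cluster point, and it converges weakly.

Let $(M_k)_k$ be an averaging martingale with values in $B_E$. Let $\nu$ be the limit along $\mathcal U$ of the laws of the $M_k$, in the space of Radon probabilities on the weak star compact set $B_{E^{**}}$. If $(e_i)_i$ is dense in $E$, then $E=\bigcap_n\bigcup_i(e_i+n^{-1}B_{E^{**}})$, so $B_E$ is a Borel subset of $B_{E^{**}}$. We claim that $\nu(B_E)=1$.

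If not, there is a compact set $C\subset B_{E^{**}}\setminus E$ with $\nu(C)=2\beta>0$. Each point of $E$ has a weak star open neighbourhood in $E^{**}$ whose closure misses $C$. Countably many of them, $V_1,V_2,\dots$, cover $E$. The complement $O_j$ of $\overline{V_1}\cup\dots\cup\overline{V_j}$ is open and contains $C$. Hence there are $k_1<k_2<\cdots$ with $\Pb(M_{k_j}\in O_j)\geq\beta$. Let $\zeta_j$ have the law of $M_{k_j}$ conditioned on this event. By Lemma \ref{stab} $(b)$, $(\zeta_j)_j$ is averaging. But $\val(\zeta_j)$ misses $V_i$ for $j\geq i$, which contradicts $(A_b)$. This proves the claim.

Let $(g_i)_i$ be a sequence in $E^*$ which separates the points of $E$, and define $G:B_{E^{**}}\to\R^\N$ by $Gz=(z(g_i))_i$. By scalar martingale convergence, $GM_k$ converges almost surely to a variable $Z$. Since $G$ is continuous, the law of $Z$ is the image of $\nu$ under $G$. By the Lusin-Souslin theorem, $G(B_E)$ is a Borel set, and the restriction of $G$ to $B_E$, with the norm topology, has a Borel inverse. The claim therefore gives $Z=GM$ for a random vector $M$ in $B_E$. If $(\mathcal F_k)_k$ is the filtration, then $g_i(M_k)=\Ex(g_i(M)|\mathcal F_k)$ for all $i$. So $M_k=\Ex(M|\mathcal F_k)$, and $(M_k)_k$ converges almost surely. $\;\Box$

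\section{Tightness and the Mackey topology.}
A Banach space $Z$ is SWCG if some weakly compact set $H$ \emph{strongly generates} it: for every weakly compact $K\subset Z$ and every $\eta>0$, there is an integer $m$ with $K\subset mH+\eta B_Z$. By Krein's theorem, $H$ can be taken absolutely convex. We use three facts from \cite{SW}. A space is SWCG if and only if $\tau(Z^*,Z)$ is metrizable on $B_{Z^*}$. Every SWCG space is weakly sequentially complete. Every separable Schur space is SWCG.

The following property is called $(\delta S_\lambda)$ in \cite{Ro2}:

\medskip\noindent
$(\delta S)$ {\it Every weakly compact set $K\subset L_1(E)$ is tight: for each $\eta>0$ there is a weakly compact set $W\subset E$ with $\Pb(x\notin W)\leq\eta$ for all $x\in K$.}

\medskip\noindent
It implies $(A_s)$. Indeed, if $(\xi_j)_j$ is averaging, then $(\delta S)$ applied to $(\eps_j\tilde\xi_j)_j$ gives a symmetric weakly compact set which meets every $\val(\xi_j)$, and the Eberlein-\v Smulian theorem applies.

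\begin{thm}\label{mackey} For a Banach space $E$ the following assertions are equivalent.\\
$(a)$ $L_1(E)$ is SWCG.\\
$(b)$ $E$ is SWCG and has $(\delta S)$.\\
If $E$ is separable, they are also equivalent to:\\
$(c)$ $E$ is SWCG and the assertions of Theorem \ref{main} hold with $\kappa=s$.
\end{thm}

\begin{coro} Let $E$ be a separable SWCG space. Nagumo tightness can be omitted from \cite{Gi} Theorem 6.3 if and only if the Mackey topology $\tau(L_\infty([0,1],E^*_{\sigma^*}),L_1(E))$ is metrizable on bounded sets.
\end{coro}
This is a restatement of $(a)\Leftrightarrow(c)$.

\pf{Proof of Theorem \ref{mackey}} The main implication is $(a)\Rightarrow(b)$. The next proposition replaces a weakly null sequence by another one whose terms have few values. The bound on the number of values does not depend on how far out the indices $n_k$ are chosen. Put
$$r_0=1,\qquad r_k=r_{k-1}+k2^k+2 .$$

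\begin{prop}\label{sparse} Let $(y_n)_n$ be a weakly null sequence of simple functions in $L_1(E)$, and let $h_n:E\to\R$ be continuous. There are integers $n_1<n_2<\cdots$, which may be required to exceed any prescribed sequence, and a weakly null sequence $(z_k)_k$ in $L_1(E)$, such that $z_k$ takes at most $r_k$ values and
$$\Ex\,h_{n_k}(z_k)\geq\inf_{n\geq n_{k}}\ \inf_{e\in\val(y_n)}h_n(e).$$
More precisely, $\val(z_k)\subset\val(y_{n_k})$.
\end{prop}
\pf{Proof of Proposition \ref{sparse}} It suffices to obtain the last inclusion. We keep the functions $y_n$ and change the measure. We construct integers $n_k$ and probabilities $P_k$ with bounded density with respect to $P_0=\Pb$, such that $(y_{n_1},\dots,y_{n_k})$ takes at most $r_k$ values with positive $P_k$-probability.

Suppose that $P_{k-1}$ and $n_1,\dots,n_{k-1}$ are given. Apply Lemma \ref{tree} to $(y_n)_n$ and the measure $\Pb$, with $\eta$ so small that the resulting $\mathcal W^k$ and $\phi^k_w$ satisfy
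\begin{equation}\label{start}
\int\phi^k_\emptyset\,dP_{k-1}\leq2^{-k}.
\end{equation}
By $(W_1)$ we can choose $n_k$, as large as we wish, such that
\begin{equation}\label{step}
\int\phi^l_{wn_k}\,dP_{k-1}\leq\int\phi^l_w\,dP_{k-1}+2^{-k}
\end{equation}
for all $l\leq k$ and all non terminal $w\in\mathcal W^l$ with letters in $\{n_1,\dots,n_{k-1}\}$. The \emph{test functions} of stage $k$ are:
\begin{itemize}
\item the characteristic functions of the level sets of $(y_{n_1},\dots,y_{n_{k-1}})$ which have positive $P_{k-1}$-probability;
\item the functions $\phi^l_w$, where $l\leq k$ and $w\in\mathcal W^l$ has its letters in $\{n_1,\dots,n_k\}$.
\end{itemize}
Their number is less than $r_k$. The probability $P_{k-1}$ is a convex combination of its conditional probabilities on the non negligible level sets of $(y_{n_1},\dots,y_{n_k})$. By Carath\'eodory's theorem, some convex combination $P_k$ of at most $r_k$ of these conditional probabilities gives each test function the same integral as $P_{k-1}$. This completes stage $k$.

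The law of $(y_{n_1},\dots,y_{n_{k-1}})$ is the same under $P_k$ and under $P_{k-1}$. So, by successive subdivisions of $[0,1]$, we obtain simple functions $z_k$ such that $(z_1,\dots,z_k)$ has under $\Pb$ the law of $(y_{n_1},\dots,y_{n_k})$ under $P_k$. Then $z_k$ has at most $r_k$ values, all of them in $\val(y_{n_k})$.

It remains to verify (\ref{mazur}). Let $J$ be infinite, let $l\geq1$, and let $k_1<k_2<\cdots$ be the elements of $J$ larger than $l$. Put $w_i=(n_{k_1},\dots,n_{k_i})$. By $(W_2)$, some $w_q$ is terminal in $\mathcal W^l$. The function $\phi^l_\emptyset$ is a test function at all the stages $k\geq l$. By (\ref{start}), its integral for $P_k$ has a constant value $c_0\leq2^{-l}$ for $k\geq l-1$. In the same way, for $1\leq i\leq q$, the integral of $\phi^l_{w_i}$ for $P_k$ has a constant value $c_i$ for $k\geq k_i-1$. The inequality (\ref{step}) at stage $k_i$ gives $c_i\leq c_{i-1}+2^{-k_i}$. Hence $c_q\leq2^{1-l}$. By $(W_3)$, $c_q=\int\phi^l_{w_q}\,dP_{k_q}$ is the norm in $L_1(E)$ of a convex combination of the $z_k$, $k\in J$. $\;\Box$

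\begin{lem}\label{escape} Let $W\subset E$ be absolutely convex and weakly compact. If $E$ fails $(\delta S)$, there are $\gamma>0$ and a uniformly bounded weakly null sequence $(y_n)_n$ of simple functions in $L_1(E)$ such that $d(y_n,nW)\geq\gamma$ almost surely, for every $n$.
\end{lem}
\pf{Proof of Lemma \ref{escape}} Let $K$ be weakly compact and not tight. The numbers $d_n=\sup_{x\in K}\Ex\,d(x,nW)$ do not increase with $n$, and they do not tend to $0$. Otherwise, given $\eta>0$, we could choose $n_i$ with $d_{n_i}\leq\eta4^{-i}$. The set $W'=\bigcap_i\{e:d(e,n_iW)\leq2^{-i}\}$ would be weakly compact by Grothendieck's criterion (\cite{Ro2} Fact 2.4), with $\Pb(x\notin W')\leq\eta$ for all $x\in K$.

So there are $\gamma>0$ and $x_n\in K$ such that the functions $t_n=d(x_n,nW)$ satisfy $\Ex\,t_n\geq3\gamma$. Since $0\leq t_n\leq\Vert x_n\Vert$, along some subsequence $(x_n,t_n)$ converges weakly in $L_1(E\times\R)$ to a limit $(x,t)$, and $\Ex\,t\geq3\gamma$. Apply Theorem \ref{sampling} to this subsequence. We obtain independent random indices $N_j\geq j$ and a point $\omega$ with $t(\omega)\geq3\gamma$ such that
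$$(x_{N_j}(\omega),t_{N_j}(\omega))\rightharpoonup(x(\omega),t(\omega))\quad\mbox{in }L_1(E\times\R).$$
As in the proof of Lemma \ref{point}, uniform integrability gives $R$ and $\beta>0$ such that, for large $j$, the event $\{t_{N_j}(\omega)\geq\gamma,\ \Vert x_{N_j}(\omega)\Vert\leq R\}$ has probability at least $\beta$. Let $\zeta_j$ have the law of $x_{N_j}(\omega)$ conditioned on this event. By Lemma \ref{stab} $(a)$ and $(b)$, $(\zeta_j)_j$ is a bounded averaging sequence. Since $jW\subset N_jW$, we have $d(\zeta_j,jW)\geq\gamma$. Take for $(y_n)_n$ a tail of $(\eps_j\tilde\zeta_j)_j$. $\;\Box$

\pf{End of the proof of Theorem \ref{mackey}} $(a)\Rightarrow(b)$. Let $H$ strongly generate $L_1(E)$. The image of $H$ under the expectation strongly generates $E$. So $E$ is SWCG, hence weakly sequentially complete. By Lemma \ref{signs} $(b)$ and Krein's theorem, the closed absolutely convex hull $W$ of the vectors $\int_Av\,d\Pb$, $v\in H$, is weakly compact.

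Suppose that $(\delta S)$ fails. Apply Proposition \ref{sparse} to the sequence of Lemma \ref{escape}, with $h_n=d(\cdot,nW)$ and $n_k\geq k^2r_k$. We obtain a uniformly bounded weakly null sequence $(z_k)_k$ such that $z_k$ has at most $r_k$ values and
\begin{equation}\label{far}
\Ex\,d(z_k,n_kW)\geq\gamma .
\end{equation}
There are an integer $m$ and $v_k\in H$ with $\Vert z_k-mv_k\Vert_1\leq\gamma/2$ for all $k$. Let $k\geq m$, and let $A=\{z_k=e\}$ be a level set with $\Pb(A)\geq1/(kr_k)$. Then $m/\Pb(A)\leq n_k$, so the mean of $mv_k$ over $A$ belongs to $n_kW$. Therefore
$$\Pb(A)\,d(e,n_kW)\leq\int_A\Vert z_k-mv_k\Vert\,d\Pb .$$
The other level sets have total measure at most $1/k$. Summing, we get
$$\Ex\,d(z_k,n_kW)\leq\gamma/2+k^{-1}\Vert z_k\Vert_\infty,$$
which contradicts (\ref{far}) for large $k$.

$(b)\Rightarrow(a)$ is known. If $E$ is SWCG, some tight uniformly integrable set $H\subset L_1(E)$ has the absorption property $K\subset mH+\eta B_{L_1(E)}$ for all the tight uniformly integrable sets $K$ (\cite{Ro1} Theorem 2.7). The set $H$ is relatively weakly compact by \cite{Di}, and under $(\delta S)$ the sets $K$ include all the weakly compact sets.

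$(b)\Rightarrow(c)$ holds because $(\delta S)$ implies $(A_s)$.

$(c)\Rightarrow(b)$. Let $W$ be absolutely convex and strongly generate $E$. If $(\delta S)$ fails, take $(y_n)_n$ from Lemma \ref{escape}. The functions $d(\cdot,nW)$ tend to $0$ uniformly on each weakly compact set, so $\Ls^s\val(y_n)=\emptyset$. This contradicts Theorem \ref{main} $(d)$. $\;\Box$

\section{Usual examples and two counterexamples.}
For separable spaces we have obtained
$$(\delta S)\ \Longrightarrow\ (A_s)\ \Longrightarrow\ (A_b)\ \Longrightarrow\ \mbox{weak sequential completeness}.$$
We give a large class of spaces with $(\delta S)$, and then show that the last two implications are strict.

A Banach space $Y$ is \emph{$L$-embedded} if $Y^{**}=Y\oplus_1Y_0$ for some subspace $Y_0$. Examples are the $L_1$-spaces, the preduals of von Neumann algebras (among them the trace class), the Hardy space $H^1$ and the quotient $L_1/H_0^1$, see \cite{HWW} Chapter IV. For $L_1$-spaces the next result is in \cite{Bo} and \cite{BH}. The use of the summand $Y_0$ to build $\ell_1$-sequences is classical, see \cite{HWW}, \cite{Pf}.

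\begin{thm}\label{Lemb} Every closed subspace $E$ of an $L$-embedded space has $(\delta S)$. Consequently, if $E$ is separable, both versions of the assertions of Theorem \ref{main} hold in $E$; and if $E$ is SWCG, so is $L_1(E)$.
\end{thm}
\pf{Proof of Theorem \ref{Lemb}} Since $(\delta S)$ passes to closed subspaces, we treat an $L$-embedded space $Y$. For $v\in Y$, $z\in Y^{**}$ and a finite nonempty set $F\subset Y$, put
$$\psi_v(z)=\tfrac12(\Vert v+z\Vert+\Vert v-z\Vert)-\Vert v\Vert,\qquad\psi_F=\min_{v\in F}\psi_v .$$
These functions are non negative, $1$-Lipschitz and weak star lower semicontinuous in $z$, and $\psi_v(z)$ is $2$-Lipschitz in $v$. If $z=y+y_0$ with $y\in Y$ and $y_0\in Y_0$, then
\begin{equation}\label{sing}
\psi_v(z)=\psi_v(y)+\Vert y_0\Vert\geq\Vert y_0\Vert .
\end{equation}

Let $K\subset L_1(Y)$ be weakly compact and $\eta>0$. We claim that some finite $F$ satisfies $\sup_{x\in K}\Ex\,\psi_F(x)\leq\eta$. Suppose not. We choose simple functions $y_k$ inductively. Let $C_k$ be the absolutely convex hull of $0$ and of the values of $y_1,\dots,y_{k-1}$. Let $F_k$ be a finite $\eta/4$-net of the compact set $2^{k+1}C_k$. Take $y_k$ at distance at most $2^{-k}$ from $K$, with $\Ex\,\psi_{F_k}(y_k)>\eta$. Given weights $(a_k)$, put $S_k=\sum_{i\leq k}a_i\eps_iy_i$. The numbers $\Ex\Vert S_k\Vert$ do not decrease. If $a_k\geq2^{-k-1}$, then $S_{k-1}/a_k$ takes its values in $2^{k+1}C_k$, and
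$$\Ex\Vert S_k\Vert-\Ex\Vert S_{k-1}\Vert=a_k\,\Ex\,\psi_{S_{k-1}/a_k}(y_k)\geq a_k\big(\Ex\,\psi_{F_k}(y_k)-\eta/2\big)\geq a_k\eta/2 .$$
The other weights have sum at most $1/2$. So $\Ex\Vert\sum a_k\eps_ky_k\Vert\geq\eta/4$ for all weights. Since $(y_k)_k$ has a weakly convergent subsequence, this contradicts Lemma \ref{signs} $(a)$. The claim is proved.

Now choose finite sets $F'_i$ with $\sup_{x\in K}\Ex\,\psi_{F'_i}(x)\leq\eta4^{-i}$, and $R$ with $\sup_{x\in K}\Pb(\Vert x\Vert>R)\leq\eta$. The set
$$W=\{z\in RB_{Y^{**}}:\ \psi_{F'_i}(z)\leq2^{-i}\mbox{ for all }i\geq1\}$$
is weak star compact, and by (\ref{sing}) it lies in $Y$. So it is weakly compact, and $\Pb(x\notin W)\leq2\eta$ for all $x\in K$. $\;\Box$

\begin{ex}\rm Talagrand \cite{Ta1} constructed a separable dual space with the Schur property which, by \cite{Ro2} Theorem 2.9, fails $(\delta S)$. It has $(A_b)$ by Corollary \ref{rnp}. It is SWCG, so it fails $(A_s)$ by Theorem \ref{mackey}. In this space the bounded version of Ioffe's theorem is true and the sequential version is false. Theorem \ref{mackey} also recovers the fact, proved in \cite{Ma} Theorem 3.2, that $L_1(E)$ is not SWCG for this space.
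\end{ex}

\begin{thm}\label{schur} There is a separable Banach space with the Schur property, hence weakly sequentially complete, which fails $(R)$. In it both versions of the assertions of Theorem \ref{main} are false.
\end{thm}
\pf{Proof of Theorem \ref{schur}} The construction is modelled on the space of \cite{Ta1}, with oscillations in place of suprema. The test functions are normed by their fluctuation in the sense of \cite{OW}.

Give $\Delta=\{0,1\}^\N$ its usual product probability. Let $\mathcal C_n$ be the partition of $\Delta$ into the $2^n$ cylinders of length $n$, let $[t]_n$ be the one containing $t$, and let $Q_n$ be the conditional expectation on $\mathcal C_n$. On the space $\mathcal S$ of the real functions which depend on finitely many coordinates, put
$$V_n(g)=\sum_{C\in\mathcal C_n}\osc(g,C),\qquad N(g)=\max\big(\Vert g\Vert_\infty,\ \sup_{n\geq0}V_n(g)\big),$$
$$\Vert u\Vert=\sup\Big\{\int ug:\ g\in\mathcal S,\ N(g)\leq1\Big\}.$$
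Let $X$ be the completion of $(\mathcal S,\Vert\cdot\Vert)$. Since $N(Q_ng)\leq N(g)$, the $Q_n$ extend to finite rank contractions of $X$, and these converge pointwise to the identity.

\begin{lem}\label{isschur} The space $X$ has the Schur property.
\end{lem}
\pf{Proof of Lemma \ref{isschur}} If not, a gliding hump argument gives integers $p_1<q_1<p_2<q_2<\cdots$ and a weakly null sequence $u_k=(Q_{q_k}-Q_{p_k})u_k$ with $\Vert u_k\Vert>1$. Choose $g_k=Q_{q_k}g_k$ with $N(g_k)\leq1$ and $\int u_kg_k\geq1$. Put $h_k=g_k-Q_{p_k}g_k$. Then
$$\int u_kh_k\geq1,\qquad\sum_{C\in\mathcal C_{p_k}}\sup_C|h_k|\leq V_{p_k}(g_k)\leq1 .$$
Consider functions $b_k=\pm h_k1_{U_k}$, where $U_k$ is a union of cylinders of $\mathcal C_{p_k}$. They satisfy $\Vert b_k\Vert_\infty\leq1$ and $\int u_ib_k=0$ for $i\neq k$. Moreover $V_n(b_k)\leq2$ for all $n$: for $n<p_k$ this follows from the last display, and for $n\geq p_k$ from $V_n(b_k)\leq V_n(g_k)$. Finally $V_n(b_k)=0$ for $n\geq q_k$.

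We shall find such functions, along a subsequence, with $\inf_k|\int u_kb_k|>0$ and with partial sums $B_m=\sum_{k\leq m}b_k$ such that $N(B_m)\leq6$. A weak star cluster point $B\in X^*$ of $(B_m)_m$ then satisfies $B(u_k)=\int u_kb_k$, which contradicts $u_k\rightharpoonup0$. Put $\beta_k=\max_{C\in\mathcal C_{p_k}}|\int_Cu_kh_k|>0$.

\emph{First case: $\beta_k\to0$.} Let $U_k$ be the union of the $C\in\mathcal C_{p_k}$ with $\sup_C|h_k|\leq2\beta_k$, and $b_k=h_k1_{U_k}$. At most $1/(2\beta_k)$ cylinders are left out, so $\int u_kb_k\geq1/2$. Since $\Vert b_k\Vert_\infty\to0$, we may suppose that $2^{q_{k-1}+1}\Vert b_k\Vert_\infty\leq2^{-k}$ for $k\geq2$. Then $\Vert B_m\Vert_\infty\leq2$. Given $n$, let $k$ be the first index with $q_k>n$. We have $V_n(b_i)=0$ for $i<k$, $V_n(b_k)\leq2$, and $V_n(b_i)\leq2^{n+1}\Vert b_i\Vert_\infty\leq2^{-i}$ for $i>k$. So $N(B_m)\leq3$.

\emph{Second case: $\inf_k\beta_k>0$ along a subsequence.} Let $U_k$ be one cylinder which attains $\beta_k$. By compactness of $\Delta$ we may suppose that $U_{k+1}\subset[t]_{q_k}$ for some $t\in\Delta$ and all $k$. Choose the signs of the $b_k$ successively so that $|B_m(t)|\leq1$ for all $m$. If $t'\neq t$, let $k$ be the first index with $t'\notin[t]_{q_k}$. Then $b_i(t')=b_i(t)$ for $i<k$, and $b_i(t')=0$ for $i>k$. Hence $\Vert B_m\Vert_\infty\leq2$. Given $n$, let now $k$ be the first index with $q_k>n$. The oscillation of $B_m$ on $[t]_n$ is at most $4$. On each other cylinder of $\mathcal C_n$, the $b_i$ with $i<k$ are constant and those with $i>k$ vanish. So $V_n(B_m)\leq4+V_n(b_k)\leq6$. $\;\Box$

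\pf{End of the proof of Theorem \ref{schur}} The formula $M_k(t)=2^k1_{[t]_k}$ defines a martingale on $\Delta$ with values in $B_X$, and $\int M_k(t)g=Q_kg(t)$. The function $g=1_{[t]_{k+1}}$ satisfies $N(g)=1$ and shows that $\Vert M_{k+1}(t)-M_k(t)\Vert\geq1/2$. So the martingale converges nowhere.

It is nevertheless averaging. Let $t_1,t_2,\dots$ be independent uniformly distributed points of $\Delta$, and let $n\leq k_1<k_2<\cdots$. If $N(g)\leq1$, then $|Q_ng|\leq1$ and $|Q_{k_i}g(t_i)-Q_ng(t_i)|\leq\osc(g,[t_i]_n)$. Since $V_n(g)\leq1$, we obtain
$$\Big\Vert\frac1m\sum_{i\leq m}\eps_iM_{k_i}(t_i)\Big\Vert\leq\sum_{C\in\mathcal C_n}\Big|\frac1m\sum_{i\leq m}\eps_i1_C(t_i)\Big|+\max_{C\in\mathcal C_n}\frac1m\sum_{i\leq m}1_C(t_i).$$
By the law of large numbers, the expectation of the right side tends to $2^{-n}$ as $m\to\infty$. The integer $n$ is arbitrary, and the $k_i$ can be taken in any infinite set. Hence $X$ fails $(R)$, and Theorem \ref{mart} gives the last assertion. $\;\Box$

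\begin{thebibliography}{99}
\bibitem{Ar} Z. Artstein, A note on Fatou's lemma in several dimensions, J. Math. Econom. 6 (1979), 277--282.
\bibitem{Ba1} E. J. Balder, On seminormality of integral functionals and their integrands, SIAM J. Control Optim. 24 (1986), 95--121.
\bibitem{Ba2} E. J. Balder, Necessary and sufficient conditions for $L_1$-strong-weak lower semicontinuity of integral functionals, Nonlinear Anal. 11 (1987), 1399--1404.
\bibitem{BH} J. Batt, W. Hiermeyer, On compactness in $L_p(\mu,X)$ in the weak topology and in the topology $\sigma(L_p(\mu,X),L_q(\mu,X'))$, Math. Z. 182 (1983), 409--423.
\bibitem{Bo} J. Bourgain, An averaging result for $\ell^1$-sequences and applications to weakly conditionally compact sets in $L^1_X$, Israel J. Math. 32 (1979), 289--298.
\bibitem{CRV} C. Castaing, P. Raynaud de Fitte, M. Valadier, Young Measures on Topological Spaces, Kluwer, 2004.
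\bibitem{Di} J. Diestel, Remarks on weak compactness in $L_1(\mu,X)$, Glasgow Math. J. 18 (1977), 87--91.
\bibitem{DRS} J. Diestel, W. M. Ruess, W. Schachermayer, On weak compactness in $L^1(\mu,X)$, Proc. Amer. Math. Soc. 118 (1993), 447--453.
\bibitem{DU} J. Diestel, J. J. Uhl, Vector Measures, Mathematical Surveys 15, Amer. Math. Soc., 1977.
\bibitem{Gi} E. Giner, A useful underestimate for the convergence of integral functionals, arXiv:1506.06005 (2015).
\bibitem{HWW} P. Harmand, D. Werner, W. Werner, $M$-Ideals in Banach Spaces and Banach Algebras, Lecture Notes in Math. 1547, Springer, 1993.
\bibitem{Io} A. D. Ioffe, On lower semicontinuity of integral functionals I, SIAM J. Control Optim. 15 (1977), 521--538.
\bibitem{KM} M. A. Khan, M. Majumdar, Weak sequential convergence in $L_1(\mu,X)$ and an approximate version of Fatou's lemma, J. Math. Anal. Appl. 114 (1986), 569--573.
\bibitem{Ma} Ma Yicen, The approximation property without the bounded approximation property in a separable Banach space and its dual, arXiv:2611.07930 (2026), Section 3.
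\bibitem{Ol} C. Olech, Weak lower semicontinuity of integral functionals, J. Optim. Theory Appl. 19 (1976), 3--16.
\bibitem{OW} C. W. Onneweer, D. Waterman, Uniform convergence of Fourier series on groups I, Michigan Math. J. 18 (1971), 265--273.
\bibitem{Pf} H. Pfitzner, $L$-embedded Banach spaces and measure topology, arXiv:math/0003154.
\bibitem{Ro1} J. Rodr\'iguez, On the SWCG property in Lebesgue-Bochner spaces, Topology Appl. 196 (2015), 208--216.
\bibitem{Ro2} J. Rodr\'iguez, A class of weakly compact sets in Lebesgue-Bochner spaces, Topology Appl. 222 (2017), 16--28; arXiv:1611.07199.
\bibitem{SW} G. Schl\"uchtermann, R. F. Wheeler, On strongly WCG Banach spaces, Math. Z. 199 (1988), 387--398.
\bibitem{Ta1} M. Talagrand, La propri\'et\'e de Dunford-Pettis dans $C(K,E)$ et $L^1(E)$, Israel J. Math. 44 (1983), 317--321.
\bibitem{Ta2} M. Talagrand, Weak Cauchy sequences in $L^1(E)$, Amer. J. Math. 106 (1984), 703--724.
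\bibitem{Ul} A. \"Ulger, Weak compactness in $L^1(\mu,X)$, Proc. Amer. Math. Soc. 113 (1991), 143--149.
\end{thebibliography}
\end{document}
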